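# Minimax optimal classification from positive and unlabeled functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the classification of curves when only some positive curves carry a label. Terada, Ogasawara and Nakata (2020) obtained asymptotically perfect separation in this problem, without a rate, under conditions on the moments, eigenvalues and means. We give a classifier, computed by convex programming, that needs neither the class prior nor the labeling probability. It is asymptotically perfect if and only if the two class distributions are mutually singular. It also attains the exact minimax rate, adaptively, over distribution-free models that allow heavy tails and unequal covariances. For bounded curves, this rate shows that missing labels can cost a logarithmic factor. Finally, the earlier assertion that all bounded sample curves can be labeled correctly fails for every procedure. We replace it by a theorem whose separation condition has the optimal order.

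*Key words and phrases.* Functional data analysis, PU learning, perfect classification, minimax rate.

## 1. Introduction

A curve has infinitely many coordinates, and small differences between two populations can accumulate over them. Delaigle and Hall (2012) showed that a linear classifier for curves can therefore have an error tending to zero. Berrendero, Cuevas and Torrecilla (2018) related this phenomenon to the mutual singularity of Gaussian measures. Wakayama and Imaizumi (2021) studied fast convergence through a hard margin between the classes, which we do not assume.

These works use fully labeled samples. In *PU classification*, only a random part of the positive class is labeled (Elkan and Noto (2008)). Terada, Ogasawara and Nakata (2020), henceforth TON, observed that the linear discriminant direction can still be estimated up to scale. Their Theorem 4.1 assumes (a) bounded fourth moments, (b) distinct eigenvalues and (c) a diverging signal-to-noise ratio along a specified sequence of directions. It concludes that a projected distance between the classes exceeds one within a class with probability tending to one. For bounded curves, it further asserts that no sample curve is misclassified, with probability tending to one. It gives no rate, and its conditions exclude some easy problems.

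**Example 1.** Let both classes be centered Gaussian with the same eigenfunctions. Let the eigenvalues be $j^{-3}$ in the positive class and $j^{-2}$ in the negative class. The direction of TON is zero. Yet $j^{5/2}$ times the square of the $j$th score tends in probability to zero in one class and to infinity in the other.

General PU theory does not settle the attainable rate. Blanchard, Lee and Scott (2010) give distribution-free guarantees for minimization of the empirical 0–1 loss, which is intractable in general. Coudray et al. (2023) obtain fast rates for VC classes when the labeling probabilities are known.

The closest rates we know are those of Jun, Cutkosky and Orabona (2019) for regression with bounded features. In the notation of Section 4, they obtain $n^{-ab/(1+ab)}$ for noisy responses, and also $n^{-a}$ for noiseless ones. They raise lower bounds in the noiseless case and relaxation of boundedness as open questions. In PU data the label indicator is noisy even when the classes are disjoint, so their noiseless bound does not apply.

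In this paper we improve Theorem 4.1 of TON in three ways.

1. A new classifier satisfies a finite-sample bound for arbitrary distributions. For it, conditions (a)–(c) are replaced by mutual singularity, which is also necessary (Theorem 4.1).
2. We determine the minimax error up to constants, including its dependence on the labeling probability, and attain it adaptively (Theorem 4.2). This is our main result.
3. We correct the assertion on error-free labeling and identify the order of separation that it needs (Proposition 4.3 and Theorem 4.4).

The classifier keeps as much of the sample as possible subject to an upper bound on its second moments. This device comes from outlier removal (Awasthi, Balcan and Long (2017), Diakonikolas, Kane and Stewart (2018)). The nearest version is that of Goel et al. (2024), who treat a light-tailed reference distribution in finite dimension. Our main tool is a bound on the discarded mass that needs no tail condition and loses no logarithm of the dimension. Related subsampling bounds with such a logarithm appear in Cohen et al. (2015).

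## 2. Preliminaries

Let $(X,Y,R)$ and $(X_i,Y_i,R_i)$, $1\le i\le n$, be i.i.d., with $X\in L^2(\mathcal I)$ for a compact interval $\mathcal I$, $Y\in\{-1,1\}$ and $R\in\{0,1\}$. We observe only $(X_i,R_i)$. Put $y=\mathbb 1(Y=1)$ and assume
$$\mathbb P(R=1\mid X,Y)=\lambda y,\qquad \pi=\mathbb P(Y=1)\in(0,1).$$
Both $\pi$ and $\lambda\in(0,1]$ are unknown, and $\lambda$ may depend on $n$. The effective sample size is $\nu=n\lambda$.

Write $\Pi_k$ for the law of $X$ given $Y=k$, and $\mathbb E_k$ for the corresponding expectation. The error of a classifier $h$ on a new curve is $\operatorname{err}(h)=\mathbb P(h(X)\ne Y)$. For an operator $A$, we write $A[z]=\langle z,Az\rangle$. Suprema and infima over $A$ range over positive semidefinite operators of finite rank.

### 2.1. Linear separation

Suppose that $\Pi_k$ has mean $\mu_k$ and covariance operator $C_k$, with eigenpairs $(\theta_{kj},\phi_{kj})$ in decreasing order. Put $\mu=\mu_{-1}-\mu_1$. For $\rho>0$, define the regularized Fisher ratio
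$$\Delta^2(\rho)=\sup_{\psi\ne0}\frac{\langle\mu,\psi\rangle^2}{C_1[\psi]+C_{-1}[\psi]+\rho\|\psi\|^2}=(C_1+C_{-1}+\rho I)^{-1}[\mu].$$
Condition (c) of TON is
$$\frac{\langle\mu,\psi_r\rangle^2}{C_k[\psi_r]}\to\infty\quad(k=\pm1),\qquad \psi_r=\sum_{j\le r}\theta_{1j}^{-1}\langle\mu,\phi_{1j}\rangle\phi_{1j}.\tag{2.1}$$
It implies $\Delta^2(\rho)\to\infty$ as $\rho\downarrow0$. By Chebyshev's inequality, this in turn implies that $\Pi_1$ and $\Pi_{-1}$ are mutually singular.

## 3. PU classification for functional data

### 3.1. A quadratic measure of overlap

Let $\Phi$ be a measurable map into a separable Hilbert space, and put $Z=\Phi(X)$. We use two such maps. One is $\Phi_{\rm L}(x)=(1,x)$. The other is the canonical feature map $\Phi_{\rm G}$ of the kernel $\exp(-\|x-x'\|^2)$.

**Definition 1.** The overlap of the two classes at level $\rho>0$ is
$$\omega_\Phi(\rho)=\inf_A\big\{\mathbb E_1A[Z]+\rho\operatorname{tr}A+\mathbb E_{-1}(1-A[Z])_+\big\}.$$

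The overlap is small if some quadratic form is small on positive curves and at least one on most negative curves. It thus detects differences in covariance, as in Example 1, as well as differences in mean.

**Proposition 3.1.**

(i) *If $\mathbb E\|X\|^2<\infty$ and $Z=(1,X)$, then*
$$\omega_{\Phi_{\rm L}}(\rho)\le\frac{2(1+\|\mu_1\|^2)}{\Delta^2(\rho)},\qquad \inf_g\big\{\mathbb E(y-\langle g,Z\rangle)^2+\rho\|g\|^2\big\}\le\frac{1+\|\mu_{-1}\|^2}{\Delta^2(\rho)}.$$

(ii) *If $\Pi_1$ and $\Pi_{-1}$ are mutually singular, then $\omega_{\Phi_{\rm G}}(\rho)\to0$ as $\rho\downarrow0$.*

*Proof.* See Appendix A. □

### 3.2. PU classification algorithm based on second moments

Take disjoint blocks $I_1,I_2,I_3$ of $\lfloor n/3\rfloor$ observations. Let $m$ be the number of labeled curves in $I_1$, and let $\hat S$ be the average of $\Phi(X_i)\otimes\Phi(X_i)$ over these curves.

To classify a curve $x$, append it to the curves of $I_2$, ignoring their labels. Denote the features of this pool by $Z_1,\dots,Z_N$, with $Z_N=\Phi(x)$. With $K=320$, let $\hat w$ be the unique solution of
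$$\min_{w\in[0,1]^N}\sum_{i=1}^N(1-w_i)^2\quad\text{subject to}\quad\frac1N\sum_{i=1}^Nw_iZ_i\otimes Z_i\preceq K(\hat S+\rho I).\tag{3.1}$$
Set $\hat h_{\Phi,\rho}(x)=1$ if $\hat w_N\ge1/2$, and $\hat h_{\Phi,\rho}(x)=-1$ otherwise.

**Algorithm 1.**

1. If $I_1$ or $I_3$ contains no labeled curve, return the constant classifier $1$.
2. Form the candidates $\hat h_{\Phi,\rho}$ for $\Phi\in\{\Phi_{\rm L},\Phi_{\rm G}\}$ and $\rho\in\{2^{-j}:0\le j\le m\}$.
3. Return a candidate $\hat h$ that minimizes
$$\frac{\#\{i\in I_3:h(X_i)=1\}}{|I_3|}+2\,\frac{\#\{i\in I_3:R_i=1,\ h(X_i)=-1\}}{\#\{i\in I_3:R_i=1\}}.\tag{3.2}$$

Step 3 is a penalized form of the Neyman–Pearson criterion of Blanchard, Lee and Scott (2010). Problem (3.1) depends only on inner products. It is a convex program with one matrix inequality of order at most $m+N$, so it can be solved to a prescribed accuracy in polynomial time.

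## 4. Theoretical properties

For i.i.d. features $V_1,\dots,V_m$ of positive curves, define the leverage
$$\ell=\Big(\sum_{j=1}^mV_j\otimes V_j+m\rho I\Big)^{-1}[V_1]\le\min\Big\{1,\frac{\|V_1\|^2}{m\rho}\Big\}.\tag{4.1}$$

**Theorem 4.1.** *Let $\Pi_1$ and $\Pi_{-1}$ be arbitrary.*

(i) *For every $\Phi$, every $\rho>0$ and all integers $m,s\ge1$,*
$$\mathbb E[\operatorname{err}(\hat h_{\Phi,\rho})\mid m]\le8K\omega_\Phi(\rho)+64(128s)^s\,\mathbb E\ell^{s+1}.\tag{4.2}$$

(ii) *Fix $\Pi_1,\Pi_{-1},\pi$, and let $n\lambda\to\infty$. If $\Pi_1$ and $\Pi_{-1}$ are mutually singular, then $\mathbb E\operatorname{err}(\hat h)\to0$. Otherwise, the error of every classifier is bounded away from zero.*

*Proof.* See Appendix B. □

In the singular case, the pairwise conclusion of TON follows for $\hat d(x,x')=|\hat h(x)-\hat h(x')|$. That is, $\mathbb P(\hat d(U,V)>\hat d(V,V'))\to1$ for new curves $U\sim\Pi_k$ and $V,V'\sim\Pi_{-k}$. No condition on moments, eigenvalues or means is needed. Consistency alone is to be expected from general PU theory. The strength of (4.2) is that it also gives optimal rates.

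Fix $0<a\le1$, $b\ge1$, $2\le q\le\infty$ and $L\ge12$. Let $\mathcal P$ consist of all models with $\pi\in[1/4,3/4]$ such that

- (P1) $\Delta^2(\rho)\ge\rho^{-a}/L$ for $0<\rho\le1$;
- (P2) $\theta_{1j}\le Lj^{-b}$ for all $j$;
- (P3) $(\mathbb E_k\|X\|^q)^{1/q}\le L$ for $k=\pm1$, read as $\|X\|\le L$ almost surely if $q=\infty$.

Condition (P1) quantifies the divergence implied by (2.1). Define
$$\varepsilon_\nu=\begin{cases}\min\{\nu^{-ab/(1+ab)},\ \nu^{-aq/(q+2a)}\},&q<\infty,\\[2pt]\min\{\nu^{-ab/(1+ab)},\ (\nu^{-1}\log\nu)^a\},&q=\infty.\end{cases}$$

**Theorem 4.2.** *Let $\lambda_0<1$. There are positive constants $c,C,\nu_0$, depending only on $a,b,q,L,\lambda_0$, such that for $\lambda\le\lambda_0$ and $\nu=n\lambda\ge\nu_0$,*
$$c\,\varepsilon_\nu\le\inf_{\tilde h}\sup_{\mathcal P}\mathbb E\operatorname{err}(\tilde h)\le\sup_{\mathcal P}\mathbb E\operatorname{err}(\hat h)\le C\varepsilon_\nu.$$
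*The upper bound holds for all $\lambda\le1$. The lower bound holds even for procedures that know $\pi$, $\lambda$ and the marginal law of $X$. If $\lambda=1$ and $q=\infty$, the minimax error is at most $Cn^{-a}$.*

*Proof.* See Appendix C. □

Algorithm 1 uses none of $a,b,q,L,\pi,\lambda$. Suppose that the curves are bounded and $b(1-a)<1$. For every fixed $\lambda<1$, the minimax error is then of order $(n^{-1}\log n)^a$. This is polynomially smaller than the noisy regression rate $n^{-ab/(1+ab)}$. It exceeds the supervised minimax error by a factor of order at least $(\log n)^a$.

We next consider labeling all $n$ sample curves correctly. Let $(\phi_j)$ be the cosine basis of $L^2[0,1]$ and let $\sigma\in\{-1,1\}^{\mathbb N}$. Consider
$$X=\sum_{j\ge1}2^{-j}\xi_j\phi_j,\qquad \mathbb E_1\xi_j=0,\qquad\mathbb E_{-1}\xi_j=\sigma_j(12j)^{-1/2},\tag{4.3}$$
where the $\xi_j\in\{-1,1\}$ are independent given $Y$.

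**Proposition 4.3.** *Fix $\pi,\lambda\in(0,1)$. Each model (4.3) satisfies all assumptions of Theorem 4.1 of TON, including boundedness. For every sequence of procedures, there is a fixed $\sigma$ for which the probability of labeling all $n$ curves correctly tends to zero.*

*Proof.* See Appendix D. □

The last assertion of that theorem therefore needs a further hypothesis. The next result supplies one, and it retains a linear projection distance. Let $Z=(1,X)$, $S=\mathbb E\,Z\otimes Z$ and $D(\rho)=\operatorname{tr}S(S+\rho I)^{-1}$. Let $\hat g=(\hat g_0,\hat\psi)$ minimize
$$\frac1n\sum_{i=1}^n(R_i-\langle g,Z_i\rangle)^2+\rho_n\|g\|^2,$$
and put $\hat d(x,x')=|\langle x-x',\hat\psi\rangle|$.

**Theorem 4.4.** *Fix $\pi$ and $\lambda$. Suppose that $\mathbb E\|X\|^2<\infty$ and*
$$\mathbb E_k\exp\langle X-\mu_k,\psi\rangle\le\exp(\kappa^2C_k[\psi]/2)\qquad\text{for all }\psi\text{ and }k=\pm1.$$
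*There is a constant $C_0$, depending only on $\kappa,\pi,\|\mu_{-1}\|$, such that if $D(\rho_n)=o(n/\log^2n)$ and $\Delta^2(\rho_n)\ge C_0\log n$, then*
$$\mathbb P\Big(\min_{Y_i\ne Y_j}\hat d(X_i,X_j)>\max_{Y_i=Y_j}\hat d(X_i,X_j)\Big)\to1.$$

*Proof.* See Appendix D. □

Cut the projected sample at its largest gap, and call the group containing labeled curves positive. By Theorem 4.4, this labels every curve correctly with probability tending to one.

The order $\log n$ cannot be reduced. The models (4.3) satisfy the tail condition with $\kappa^2=12/11$, by Hoeffding's lemma. For $\rho_n=4^{-\sqrt n}$ they have $D(\rho_n)=O(\sqrt n)$ and
$$\Delta^2(\rho_n)\ge\sum_{j\le\sqrt n}(36j)^{-1}\ge(\log n)/72.$$
Nevertheless, Proposition 4.3 applies to them.

## 5. Conclusion

One convex procedure classifies PU functional data perfectly in the limit whenever this is possible, and it attains the minimax rate over every class $\mathcal P$. Labeling an entire sample without error is a harder task. For sub-Gaussian curves, its worst-case requirement is a Fisher ratio of order $\log n$.

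The results have two practical limitations. The constant $K$ comes from the proof and has not been optimized. Also, (3.1) costs more to compute than a principal component projection. We have not studied numerical performance.

## Appendix A. Proof of Proposition 3.1

For real $t$ we have $(1-2t^2)_+\le2(1-t)^2$, since $2(1-t)^2+2t^2-1=(2t-1)^2$. Taking $A=2g\otimes g$ and $f=\langle g,\Phi(\cdot)\rangle$ gives
$$\omega_\Phi(\rho)\le2\{\mathbb E_1f^2+\mathbb E_{-1}(1-f)^2+\rho\|g\|^2\}.\tag{A.1}$$

(i) We may assume $\mu\neq0$. Let $\langle\mu,\psi\rangle=1$. For $f(x)=\langle x-\mu_1,\psi\rangle$, the two expectations in (A.1) equal $C_1[\psi]$ and $C_{-1}[\psi]$, and $\|g\|^2\le(1+\|\mu_1\|^2)\|\psi\|^2$. Optimizing over $\psi$ proves the first bound. The second follows in the same way by approximating $y$ with $\langle\mu_{-1}-X,\psi\rangle$.

(ii) Let $P$ be the law of $X$. We recall why the Gaussian kernel space is dense in $L^2(P)$. Suppose that $u\in L^2(P)$ is orthogonal to it. For each $v$, the entire function
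$$t\mapsto\int e^{t\langle x,v\rangle-\|x\|^2}u(x)\,dP(x)$$
vanishes on $\mathbb R$, and hence at $t=\mathrm i$. The finite signed measure $e^{-\|x\|^2}u\,dP$ thus has zero characteristic functional, so $u=0$.

Now choose a Borel set $B$ with $\Pi_1(B)=0$ and $\Pi_{-1}(B)=1$. In (A.1), take $f$ arbitrarily close to $\mathbb 1_B$ in $L^2(P)$ and let $\rho\downarrow0$. □

## Appendix B. Proof of Theorem 4.1

Put $\varphi(t)=t/(1+t)$. The first lemma combines a log-determinant barrier with a leave-one-out stability argument in the spirit of Bousquet and Elisseeff (2002).

**Lemma B.1.** *Let $v_1,\dots,v_m\in\mathbb R^d$ be fixed, and let the $\beta_i$ be independent Bernoulli$(1/4)$ variables. Then*
$$\mathbb E\sup_A\sum_i\{\varphi(A[v_i])-4\beta_iA[v_i]\}\le4d.$$

*Proof.* For $\epsilon>0$, let $F_\beta(A)$ be the displayed sum minus $\epsilon\operatorname{tr}A$. The function $F_\beta+4\log\det$ is strictly concave. It tends to $-\infty$ at infinity and at the boundary of the positive definite cone. It therefore has a unique maximizer $A_\beta$, and $\nabla F_\beta(A_\beta)=-4A_\beta^{-1}$. By concavity,
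$$F_\beta(A)\le F_\beta(A_\beta)-4\operatorname{tr}A_\beta^{-1}(A-A_\beta)\le F_\beta(A_\beta)+4d.\tag{B.1}$$

Fix $i$ and all $\beta_j$ with $j\ne i$. Let $A_0$ and $A_1$ be the maximizers for $\beta_i=0$ and $\beta_i=1$. Put $t_0=A_0[v_i]$ and $t_1=A_1[v_i]$. We claim that $t_1\ge\varphi(t_0)$.

Only the case $t_0>t_1>0$ needs proof. The two first-order conditions and the monotonicity of the gradient of a concave function give
$$t_0-t_1\ge\operatorname{tr}(A_1^{-1}-A_0^{-1})(A_0-A_1)=\sum_j(x_j+x_j^{-1}-2),$$
where the $x_j$ are the eigenvalues of $A_1^{-1/2}A_0A_1^{-1/2}$. Each summand is nonnegative, and $\max_jx_j\ge t_0/t_1>1$. Hence $t_0-t_1\ge(t_0-t_1)^2/(t_0t_1)$, which rearranges to the claim.

Averaging over $\beta_i$ alone, we obtain
$$\mathbb E\varphi(A_\beta[v_i])=\tfrac34\varphi(t_0)+\tfrac14\varphi(t_1)\le t_1=4\,\mathbb E\beta_iA_\beta[v_i].$$
Thus $\mathbb EF_\beta(A_\beta)\le0$. Use (B.1) and let $\epsilon\downarrow0$. □

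The second lemma removes the dimension. One subsample controls all but a few directions, and Lemma B.1 is applied to those that remain.

**Lemma B.2.** *Fix vectors $z_1,\dots,z_m$ and $\tau>0$. Put $V=\sum_iz_i\otimes z_i$ and $\ell_i=(V+\tau I)^{-1}[z_i]$. For independent Bernoulli$(1/2)$ variables $\sigma_i$ and each integer $s\ge1$,*
$$\mathbb E\sup_A\Big\{\sum_i\min(1,A[z_i])-K\sum_i\sigma_iA[z_i]-\tfrac K2\tau\operatorname{tr}A\Big\}\le8(128s)^s\sum_i\ell_i^{s+1}.$$

*Proof.* Compressing $A$ to the span of the $z_i$ does not increase its trace, so we work in that span. Let all $\alpha_i,\beta_i$ be independent Bernoulli$(1/4)$ variables. Since $1-(3/4)^2\le1/2$, we may couple them with the $\sigma_i$ so that $\max(\alpha_i,\beta_i)\le\sigma_i$.

Put $M=8\sum_i\alpha_iz_i\otimes z_i+\tau I$, and let $d$ be the number of positive eigenvalues of $V-M$. With $T=V+\tau I$ and $\tilde z_i=T^{-1/2}z_i$,
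$$V-M=T^{1/2}(8H-I)T^{1/2},\qquad H=\sum_i(\tfrac14-\alpha_i)\,\tilde z_i\otimes\tilde z_i.$$
By Sylvester's law of inertia, $d\le\operatorname{tr}(8H)^{2s}$.

We use the matrix Khintchine inequality (Mackey et al. (2014), Section 7). For symmetric matrices $B_i$ and independent fair signs $\epsilon_i$, it states that
$$\mathbb E\operatorname{tr}\Big(\sum_i\epsilon_iB_i\Big)^{2s}\le(2s-1)^s\operatorname{tr}\Big(\sum_iB_i^2\Big)^s.$$
By convexity, it also holds for independent centered coefficients in $[-1,1]$. As $\|\tilde z_i\|^2=\ell_i$,
$$\mathbb Ed\le(128s)^s\operatorname{tr}\Big(\sum_i\ell_i\,\tilde z_i\otimes\tilde z_i\Big)^s\le(128s)^s\sum_i\ell_i^{s+1}.\tag{B.2}$$
For the last step, note that $\sum_i\langle e,\tilde z_i\rangle^2\le1$ for every unit vector $e$. Jensen's inequality then gives $(\sum_i\ell_i\langle e,\tilde z_i\rangle^2)^s\le\sum_i\ell_i^s\langle e,\tilde z_i\rangle^2$, and we sum over an eigenbasis.

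Let $Q$ be the spectral projection of $M^{-1/2}VM^{-1/2}$ for the interval $(1,\infty)$. It has rank $d$. Put $v_i=M^{1/2}QM^{-1/2}z_i$ and $u_i=z_i-v_i$. Then $\sum_iu_i\otimes u_i\preceq M$. The $v_i$ depend only on $\alpha$ and lie in a space of dimension $d$. Let $\delta$ be the supremum in Lemma B.1 for these vectors, so that $\mathbb E[\delta\mid\alpha]\le4d$.

The function $\varphi$ is increasing and 1-Lipschitz, and $A[v\pm u]\le2A[v]+2A[u]$. Therefore, for every $A$,
$$\begin{aligned}\sum_i\varphi(A[z_i])&\le\sum_i\varphi(2A[v_i])+2\sum_iA[u_i]\\&\le\delta+8\sum_i\beta_iA[v_i]+2\sum_iA[u_i]\\&\le\delta+16\sum_i\beta_iA[z_i]+18\operatorname{tr}AM\\&\le\delta+160\sum_i\sigma_iA[z_i]+18\tau\operatorname{tr}A.\end{aligned}$$
Since $\min(1,t)\le2\varphi(t)$, the supremum in the statement is at most $2\delta$. Now apply (B.2). □

**Proof of Theorem 4.1(i).** Condition on $m$. The labeled curves of $I_1$ are then i.i.d. from $\Pi_1$.

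*Step 1: a second positive sample.* Let $Z'_1,\dots,Z'_m$ be features of new positive curves, and define
$$\Gamma=\sup_A\Big\{\frac1m\sum_i\min(1,A[Z_i'])-K\operatorname{tr}A(\hat S+\rho I)\Big\}.$$
We can generate both samples from $2m$ independent positive features $V_i,V_i'$. A fair bit $\sigma_i$ assigns $V_i$ to the labeled sample if $\sigma_i=1$, and assigns $V_i'$ to it otherwise. The other member of the pair is $Z_i'$.

Then $m\Gamma$ is at most the sum of two suprema of the form in Lemma B.2, with $\tau=m\rho$. One is for $(V_i,\sigma_i)$ and the other for $(V_i',1-\sigma_i)$. Hence
$$\mathbb E\Gamma\le16(128s)^s\,\mathbb E\ell^{s+1}.\tag{B.3}$$

*Step 2: most positive weight can be kept.* Let $W$ be the minimum of $\sum_{y_i=1}(1-w_i)$ over the feasible points of (3.1) that vanish on negative curves. The matrix constraint is strictly feasible, so Lagrange duality gives
$$W=\sup_A\Big\{\sum_{y_i=1}\min(1,A[Z_i])-NK\operatorname{tr}A(\hat S+\rho I)\Big\}.$$
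Replacing each negative curve of the pool by a new positive curve can only increase this expression. Since $N\ge m$, the average over the resulting $N$ curves is the mean of the averages over all subsets of size $m$. Moving the supremum inside that mean gives $\mathbb EW\le N\,\mathbb E\Gamma$.

*Step 3: little negative weight can be kept.* For every $A$, feasibility gives
$$\sum_{y_i=0}\hat w_i\le\sum_i\hat w_iA[Z_i]+\sum_{y_i=0}(1-A[Z_i])_+\le NK\operatorname{tr}A(\hat S+\rho I)+\sum_{y_i=0}(1-A[Z_i])_+.$$
Taking expectations and then the infimum over $A$, we get $\mathbb E\sum_{y_i=0}\hat w_i\le NK\omega_\Phi(\rho)$.

*Step 4: rounding.* Let $N_-$ be the number of negative curves in the pool. Comparison with the minimizer in Step 2 gives $\sum_i(1-\hat w_i)^2\le N_-+W$. Consequently,
$$\sum_i(\hat w_i-y_i)^2=\sum_i(1-\hat w_i)^2-N_-+2\sum_{y_i=0}\hat w_i\le W+2\sum_{y_i=0}\hat w_i.$$
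When the query is a new curve, the pairs $(\hat w_i,y_i)$ are exchangeable, because (3.1) has a unique solution. An error implies $|\hat w_N-y_N|\ge1/2$. Its probability is therefore at most $4\mathbb E\Gamma+8K\omega_\Phi(\rho)$, and (B.3) gives (4.2). □

**Lemma B.3.** *There are $c,C>0$, depending only on a lower bound for $\pi$, such that for all large $\nu$,*
$$\mathbb E\operatorname{err}(\hat h)\le C\max_{c\nu\le m\le\nu}\ \min_{\Phi,\rho}\mathbb E[\operatorname{err}(\hat h_{\Phi,\rho})\mid m]+C\,\frac{\log\nu}{\nu},$$
*where the minimum is over the candidates of Algorithm 1.*

*Proof.* Let $m'$ count the labeled curves in $I_3$. By Chernoff's bound, both $m$ and $m'$ lie in $[c\nu,\nu]$ outside an event of probability at most $Ce^{-c\nu}$. Condition on the first two blocks.

For a candidate $h$, put $u=\mathbb P(h(X)=1,Y=-1)$ and $v=\Pi_1(h=-1)$. Then $\operatorname{err}(h)=u+\pi v$. Up to a term that does not depend on $h$, (3.2) equals $J(h)=\hat u-\hat t+2\hat v$. Here $\hat u$ and $\hat t$ are the false positive and false negative frequencies in $I_3$, with means $u$ and $\pi v$. The term $\hat v$ is the false negative frequency among the $m'$ labeled curves, with mean $v$.

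For a binomial proportion $\hat p$ based on $j$ trials, Bernstein's inequality gives
$$\mathbb P(|\hat p-p|>p/4+x)\le2e^{-jx/9}.$$
Let $\xi$ be the maximum of $(|\hat p-p|-p/4)_+$ over the three frequencies and the $2(m+1)$ candidates. We apply a union bound, conditionally on $m'$ in the case of $\hat v$, and integrate. The expectation of $\xi$ on the event $m,m'\in[c\nu,\nu]$ is then at most $C\nu^{-1}\log\nu$.

For every candidate,
$$\tfrac14\operatorname{err}(h)-4\xi\le J(h)\le\tfrac5{2\pi}\operatorname{err}(h)+3\xi.$$
Hence $\operatorname{err}(\hat h)\le(10/\pi)\min_h\operatorname{err}(h)+28\xi$. Take expectations. □

**Proof of Theorem 4.1(ii).** Fix $\rho=2^{-j}$, which is a candidate value once $m\ge j$. As $\|\Phi_{\rm G}(x)\|=1$, (4.1) gives $\ell\le1/(m\rho)$. Part (i) with $s=1$ and Lemma B.3 yield
$$\limsup\mathbb E\operatorname{err}(\hat h)\le C\omega_{\Phi_{\rm G}}(2^{-j}).$$
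In the singular case, let $j\to\infty$ and use Proposition 3.1(ii). Otherwise, every classifier has error at least $\int\min\{\pi\,d\Pi_1,(1-\pi)\,d\Pi_{-1}\}>0$. □

## Appendix C. Proof of Theorem 4.2

**Upper bound.** Use $\Phi_{\rm L}$. By Proposition 3.1, (P1) and (P3), $\omega_{\Phi_{\rm L}}(\rho)\le C\rho^a$ for $\rho\le1$. We bound the last term of (4.2) in three ways.

First, take $s=1$. The operator $S_1=\mathbb E_1Z\otimes Z$ is a rank-one perturbation of $0\oplus C_1$. Jensen's inequality in an eigenbasis of $S_1$, followed by interlacing, gives
$$m\,\mathbb E\ell^2\le m\,\mathbb E\ell=\mathbb E\operatorname{tr}\hat S(\hat S+\rho I)^{-1}\le\operatorname{tr}S_1(S_1+\rho I)^{-1}\le1+\sum_j\min(1,\theta_{1j}/\rho).$$
The right side is at most $C\rho^{-1/b}$. This follows from (P2) if $b>1$, and from $\operatorname{tr}C_1\le L^2$ if $b=1$. The choice $\rho\asymp m^{-b/(1+ab)}$ gives error at most $Cm^{-ab/(1+ab)}$.

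Second, let $q<\infty$ and $s=\lceil q/2\rceil$. By (4.1), $\mathbb E\ell^{s+1}\le\mathbb E\ell^{q/2}\le C(m\rho)^{-q/2}$. The choice $\rho\asymp m^{-q/(q+2a)}$ gives error at most $Cm^{-aq/(q+2a)}$.

Third, let $q=\infty$ and $s=\lceil\log m\rceil$. Take the smallest dyadic $\rho\ge128e(1+L^2)s/m$. Then $(128s\ell)^s\le e^{-s}\le1/m$, so the error is at most $C(m^{-1}\log m)^a$.

For large $m$, all three choices can be made within the grid. Since $\nu^{-1}\log\nu\le C\varepsilon_\nu$, Lemma B.3 completes the upper bound.

**Lower bound.** We hide each of several rare negative curves among equally rare positive ones.

*Step 1: the models.* For $u>0$ and an integer $J\ge1$, to be chosen below, put
$$p=u/\nu,\qquad G=\lceil4e^{4u/(1-\lambda_0)}\rceil,\qquad\eta=Jp,\qquad\zeta^2=\eta^{1/a}/p.$$
Take orthonormal functions $e_0$ and $e_{jg}$, for $j\le J$ and $g\le G$. For $\gamma\in\{1,\dots,G\}^J$, define a model as follows.

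- Each curve $\zeta e_{jg}$ has probability $p$, and it is negative exactly when $g=\gamma_j$.
- The curve $e_0$ is negative and has probability $1/2-\eta$.
- The curve $0$ is positive and has probability $1/2-(G-1)\eta$.

Then $\pi=1/2$, and the law of $X$ does not depend on $\gamma$. We claim that all these models lie in $\mathcal P$ if
$$G\eta\le\tfrac14,\qquad\eta^{1/a}(JG)^b\le1,\qquad\begin{cases}G\eta\zeta^q\le1,&q<\infty,\\\zeta\le1,&q=\infty.\end{cases}\tag{C.1}$$

The last condition gives (P3). The operator $C_1$ has rank at most $JG$ and norm at most $2p\zeta^2=2\eta^{1/a}$, so the second condition gives (P2).

To check (P1), first take $\psi=e_0+\zeta^{-1}\sum_je_{j\gamma_j}$. Then $\langle X,\psi\rangle=1-y$. For $\rho\le\eta^{1/a}$, it follows that
$$1/\Delta^2(\rho)\le\rho\|\psi\|^2=\rho+\rho\eta^{1-1/a}\le2\rho^a.$$
For $\eta^{1/a}<\rho\le1$, the choice $\psi=e_0$ gives
$$1/\Delta^2(\rho)\le(2\eta+\rho)/(1-2\eta)^2\le12\rho^a.$$

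*Step 2: the error is at least $\eta/2$.* Fix $j$ and all coordinates of $\gamma$ other than $\gamma_j$. Let $P_g$ be the law of the data when $\gamma_j=g$. Let $P_0$ be its law when all $G$ curves of group $j$ are positive.

If $n_g$ counts the observations equal to $\zeta e_{jg}$, then $dP_g/dP_0\le(1-\lambda)^{-n_g}$. Markov's inequality gives $P_g(n_g>4np)\le1/4$. Moreover,
$$(1-\lambda)^{-4np}\le e^{4u/(1-\lambda_0)}\le G/4.$$
Let $E_g$ be the event that $\tilde h$ calls $\zeta e_{jg}$ negative and all other curves of group $j$ positive. These events are disjoint, so
$$\frac1G\sum_gP_g(E_g)\le\frac14+\frac14\sum_gP_0(E_g)\le\frac12.$$
For uniformly distributed $\gamma$, each group thus contributes at least $p/2$ to the expected error. The total is at least $\eta/2$.

*Step 3: the parameters.* Suppose first that $q<\infty$ or $b(1-a)\ge1$. Take $u=1$, so that $G$ is constant, and $J=\lfloor\nu\varepsilon_\nu/G\rfloor$. For large $\nu$, we have $\varepsilon_\nu/(2G)\le\eta\le\varepsilon_\nu/G$ and $G\eta\le1/4$. Also,
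$$\eta^{1/a}(JG)^b\le\nu^b\varepsilon_\nu^{\,b+1/a}\le1.$$
If $q<\infty$, then $G\eta\zeta^q\le\nu^{q/2}\varepsilon_\nu^{1+q/(2a)}\le1$. If $q=\infty$, then $\zeta^2\le\nu^{1-b/(1+ab)}\le1$. Hence (C.1) holds.

Suppose now that $q=\infty$ and $\delta=1-b(1-a)>0$. Take $u=t\log\nu$, where $t>0$ is fixed with $4t/(1-\lambda_0)<\min(a,\delta/b)$. Put $J=\lfloor p^{a-1}\rfloor$. For large $\nu$, we have $p^a/2\le\eta\le p^a$ and so $\zeta\le1$. Furthermore,
$$G\eta\le Gp^a\to0,\qquad\eta^{1/a}(JG)^b\le p^\delta G^b\to0.$$
Thus (C.1) holds, and $\eta\ge c(\nu^{-1}\log\nu)^a\ge c\varepsilon_\nu$.

**The case $\lambda=1$, $q=\infty$.** All $y_i$ are observed, and we use the online gradient argument of Cesa-Bianchi, Long and Warmuth (1996). Put $B=1+L^2$, $Z_i=(1,X_i)$ and $g_1=0$. Define $e_i=\langle g_i,Z_i\rangle-y_i$ and $g_{i+1}=g_i-e_iZ_i/B$. For any $g$, with $e_i^*=\langle g,Z_i\rangle-y_i$,
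$$B(\|g_{i+1}-g\|^2-\|g_i-g\|^2)\le-e_i^2+2e_ie_i^*\le-\tfrac12e_i^2+2(e_i^*)^2.$$
Summing and applying Proposition 3.1(i) with $\rho=1/n$ gives
$$\frac1n\sum_i\mathbb Ee_i^2\le\inf_g\{4\mathbb E(\langle g,Z\rangle-y)^2+2B\|g\|^2/n\}\le Cn^{-a}.$$
Thresholding a uniformly chosen iterate at $1/2$ gives an expected error of at most four times this bound. □

## Appendix D. Proofs on error-free labeling

**Proof of Proposition 4.3.** Put $\delta_j^2=1/(12j)$. The curves are uniformly bounded, $\mu_1=0$ and $\mu\ne0$. Both covariance functions are continuous and strictly positive definite. Their eigenvalues are $4^{-j}$ and $4^{-j}(1-\delta_j^2)$, and there are no ties. Both ratios in (2.1) are at least $\sum_{j\le r}\delta_j^2$, which diverges. All assumptions of TON therefore hold.

Draw the $\sigma_j$ as independent fair signs, and put $J=n^6$. Condition on all $(Y_i,R_i)$, and let $n_-$ be the number of negative curves. The scores with index $j>J$ are independent of the other scores and of $\sigma_1,\dots,\sigma_J$. The $\chi^2$ divergence of their joint law from that of fair signs is
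$$\prod_{j>J}\frac{(1+\delta_j^2)^{n_-}+(1-\delta_j^2)^{n_-}}2-1\le\exp\Big(\frac{n^2}2\sum_{j>J}\delta_j^4\Big)-1\le n^{-4}.$$
Replacing them by fair signs thus changes any probability by at most $n^{-2}$.

After this replacement, reveal $\sigma_1,\dots,\sigma_J$. The triples are then i.i.d. with a known law. The largest probability of labeling all of them correctly is $(1-\beta)^n$, where $\beta$ is the Bayes error for one curve given its label indicator.

Let $\Pi_k^J$ be the law of the first $J$ scores. The Bretagnolle–Huber inequality states that $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Tsybakov (2009), Lemma 2.6). Here
$$\mathrm{KL}(\Pi_{-1}^J\|\Pi_1^J)\le\sum_{j\le J}\delta_j^2\le(1+6\log n)/12.$$
It follows that
$$\beta=\int\min\{\pi(1-\lambda)\,d\Pi_1^J,\ (1-\pi)\,d\Pi_{-1}^J\}\ge cn^{-1/2}.$$
The probability of no error, averaged over $\sigma$, is therefore at most $e^{-c\sqrt n}+n^{-2}$. This bound is summable in $n$. Hence the probability of no error tends to zero for almost every $\sigma$. □

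**Proof of Theorem 4.4.** Replace $R_i$ by $t_i=R_i/\lambda$. This only rescales $\hat d$, and $\mathbb E[t_i\mid X_i,Y_i]=y_i$. Write $\rho=\rho_n$, $D=D(\rho)$, $M=S+\rho I$ and $\|g\|_M^2=M[g]$.

The tail condition has the following consequence. If $f(X,Y)$ is affine in $X$ within each class, then
$$\|f\|_{L^p}\le C\sqrt p\,\|f\|_{L^2}\qquad(p\ge2),\tag{D.1}$$
where $C$ depends only on $\kappa$ and $\pi$.

*Step 1: the population fit.* Let $g^*=M^{-1}\mathbb E[yZ]$. By Proposition 3.1(i),
$$\mathbb E(y-\langle g^*,Z\rangle)^2\le(1+\|\mu_{-1}\|^2)/(C_0\log n).$$
For large $C_0$, (D.1) and a union bound give $\max_i|y_i-\langle g^*,Z_i\rangle|\le1/8$ with probability tending to one.

*Step 2: estimation.* Put $L_i=M^{-1}[Z_i]$. Expanding in an eigenbasis of $S$ and using (D.1) gives $\|L_i\|_{L^p}\le CpD$. Taking $p=\log n$ shows that
$$\max_iL_i=O_{\mathbb P}(D\log n)=o_{\mathbb P}(n/\log n).$$

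For centered sub-Gaussian vectors with covariance $\Sigma\preceq I$, Theorem 4 of Koltchinskii and Lounici (2017) gives
$$\mathbb E\|\hat\Sigma-\Sigma\|\le C\{(\operatorname{tr}\Sigma/n)^{1/2}+\operatorname{tr}\Sigma/n\}.$$
Apply this to the vectors $M^{-1/2}Z_i$, multiplied by independent fair signs. With probability tending to one, $\hat M=n^{-1}\sum_iZ_i\otimes Z_i+\rho I\succeq M/2$. Moreover,
$$\hat M(\hat g-g^*)=\frac1n\sum_i(t_i-\langle g^*,Z_i\rangle)Z_i-\rho g^*.$$
The right side has mean zero. After multiplication by $M^{-1/2}$, its expected squared norm is at most $n^{-1}\mathbb E[(t_1-\langle g^*,Z_1\rangle)^2L_1]$. This is $O(D/n)$ by the Cauchy–Schwarz inequality and (D.1). Thus $\|\hat g-g^*\|_M^2=O_{\mathbb P}(D/n)$.

*Step 3: the fitted values.* Let $\hat g^{(i)}$ be the estimator with the $i$th summand deleted and the factor $1/n$ retained. Put $\hat M_i=\hat M-Z_i\otimes Z_i/n$ and $e_i=t_i-\langle\hat g,Z_i\rangle$. The normal equations give
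$$\hat g-\hat g^{(i)}=n^{-1}e_i\hat M_i^{-1}Z_i.$$
With probability tending to one, $\hat M_i\succeq M/4$ for all $i$. On that event,
$$\|\hat g-\hat g^{(i)}\|_M\le4|e_i|\sqrt{L_i}/n,\qquad|\langle\hat g-\hat g^{(i)},Z_i\rangle|\le4|e_i|L_i/n.\tag{D.2}$$

Comparison with $g=0$ shows that $|e_i|\le\sqrt n/\lambda$. Hence $\max_i\|\hat g^{(i)}-g^*\|_M^2=o_{\mathbb P}(1/\log n)$. Since $\hat g^{(i)}$ is independent of $Z_i$, (D.1) gives, for $\epsilon,\eta>0$,
$$\mathbb P\big(|\langle\hat g^{(i)}-g^*,Z_i\rangle|>\epsilon,\ \|\hat g^{(i)}-g^*\|_M^2\le\eta/\log n\big)\le2n^{-c\epsilon^2/\eta}.$$
Taking $\eta$ small and summing over $i$, we obtain $\max_i|\langle\hat g^{(i)}-g^*,Z_i\rangle|=o_{\mathbb P}(1)$.

Finally, put $W=\max_i|\langle\hat g,Z_i\rangle-y_i|$, so that $|e_i|\le\lambda^{-1}+W$. Step 1, the preceding bound and (D.2) give
$$W\le\tfrac18+o_{\mathbb P}(1)+o_{\mathbb P}(1)(\lambda^{-1}+W).$$
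Thus $W<1/4$ with probability tending to one. On this event, all distances within a class are below $1/2$, and all distances between the classes exceed $1/2$. □
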